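# A Short Proof of the Data-Based Uniformly Ultimate Boundedness Theorem for Constrained Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability certificates that can be estimated from trajectories are valuable in reinforcement learning, where no model is at hand. Han, Tian, Zhang, Wang and Pan gave such a certificate for ergodic closed-loop Markov systems started in a sublevel set of a constraint function. They showed that a strict, time-averaged Lyapunov decrease implies uniformly ultimate boundedness (UUB) and bounds the expected constraint value. In this paper, both conclusions are obtained from one inequality between the sampling distribution and its image after one step. No limit is exchanged with an integral, and two hypotheses of the original theorem are not needed. The same constant is shown to bound the expected maximum of the constraint along the trajectory. As in the original proof, UUB holds with probability one under the starting distribution. An example shows that it can fail at individual starting states, and continuity assumptions that exclude this are given.

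## 1 Introduction

A controller obtained by reinforcement learning (RL) usually comes without a proof of stability. Lyapunov's method is the standard source of such proofs, but its decrease condition must hold at every state and is hard to check without a model. For tasks with state constraints, a natural goal is uniformly ultimate boundedness (UUB) [1], which asks that the state be confined to a prescribed set from some time onward.

In [2], mean-cost stability was derived from a decrease condition that is only required on average over the sampled states. The corresponding UUB theorem is Theorem 1 of Han, Tian, Zhang, Wang and Pan [3], whose proof has two parts. The first shows that the last possible time $N$ of a visit to the unsafe set is finite. It argues by contradiction, using dominated convergence, a limit of telescoping sums and lower estimates of both sides of the decrease condition. The second part telescopes again to bound the expected constraint. The first part is reused in [4, Appendix II] for Lyapunov barrier functions, and [5] develops a finite-sample version of the criterion in [2]. We are not aware of a simpler proof of the UUB theorem in the literature.

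The tools used here are classical. Summing a drift condition over time underlies the comparison theorem for Markov chains [6, Chapter 14], and it is also the second part of the proof in [3]. An integrable function has zero mean drift under a stationary distribution, a fact behind the stationary bounds in [6, 7]. The approximate invariance of time averages goes back to Krylov and Bogolyubov [8], and balance equations for occupation measures are standard for constrained Markov decision processes [9]. The point of this paper is that a single balance inequality, valid for finite and infinite $N$, proves the whole theorem. Specifically:

- Theorem 1 of [3] is proved from this inequality in a few lines, with the same constants and the same almost-sure meaning of UUB.
- The integrable majorant of the constraint function and the lower bound $\alpha_1c_\pi\le L$ assumed in [3] are dropped. The bound on each expected constraint value is strengthened to a bound on the expected maximum.
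- UUB from every starting state is shown not to follow from the hypotheses of [3], and it is proved under added continuity assumptions.

Section 2 fixes the setting, and Section 3 contains the theorem and its proof. Section 4 examines the scope of the statement, and Section 5 concludes.

## 2 Preliminaries

Consider a Markov decision process with states $s_t\in\mathcal S\subseteq\mathbb R^n$, transition density $p(s'|s,a)$ and a fixed controller $\pi(a|s)$. The closed loop is a Markov chain with transition density $p_\pi(s'|s)=\mathbb E_{a\sim\pi}\,p(s'|s,a)$. A non-negative constraint function $c(s,a)$ is given, and $c_\pi(s)=\mathbb E_{a\sim\pi}\,c(s,a)$. All sets and functions are taken to be measurable.

For positive constants $b$ and $\eta$, the starting set and the edge set are

$$\Gamma=\{s\mid c_\pi(s)\le b\},\qquad \Delta=\{s\mid c_\pi(s)\ge\eta\}.$$

The first state $s_1$ has a density $\rho$ that is positive on $\Gamma$ and zero elsewhere. In particular $\mathbb E\,c_\pi(s_1)\le b$, as is also used in [3].

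### 2.1 Uniformly Ultimate Boundedness (UUB) Stability

**Definition 1.** The system is UUB with respect to $c_\pi$, with ultimate bound $\eta$, if there is a deterministic $T<\infty$ such that

$$\mathbb P\big(c_\pi(s_t)\le\eta\ \text{ for all }t\ge T\big)=1 .$$

Equivalently, this event has probability one from Lebesgue-almost every starting state in $\Gamma$. Definition 2 of [3] is worded without reference to probability. Definition 1 is the sense in which it is established there, since that proof of UUB ends with $\mathbb P(s_t\in\Delta)=0$ for all $t>N$. Individual starting states are treated in Section 4.

### 2.2 Control of Constrained Dynamic System

The safety requirement with threshold $d$ is

$$\mathbb E\,c_\pi(s_t)\le d\qquad\text{for all }t\ge1. \tag{1}$$

The following notation is used to study it. For a density $\nu$ and a function $h\ge0$, write

$$\nu(h)=\int\nu(s)h(s)\,ds,\qquad (Ph)(s)=\int p_\pi(s'|s)h(s')\,ds',\qquad (\nu P)(s')=\int\nu(s)p_\pi(s'|s)\,ds .$$

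By Tonelli's theorem, $\nu(Ph)=(\nu P)(h)$. The density of $s_t$ is denoted by $p_t$, so that $p_1=\rho$ and $p_{t+1}=p_tP$. The sampling distributions and the horizon are

$$\mu_k=\frac1k\sum_{t=1}^k p_t,\qquad \mu_\infty=\lim_{k\to\infty}\mu_k,\qquad N=\sup\{t\mid\mathbb P(s_t\in\Delta)>0\}\in\{1,2,\dots,\infty\}.$$

If the set defining $N$ is empty, then $c_\pi(s_t)<\eta$ almost surely at all times and there is nothing to prove. This case is set aside.

## 3 Theoretical Results

Only the ergodicity assumption of [3] is retained.

**Assumption 1.** The densities $p_t$ converge pointwise to a stationary density $q_\pi$, that is, one with $q_\pi P=q_\pi$.

Averages of a convergent sequence have the same limit, so $\mu_\infty=q_\pi$, as noted in [3].

**Theorem 1** (cf. [3, Theorem 1]). *In the setting of Section 2, let Assumption 1 hold. Suppose that a function $L$ and constants $\alpha_2,\alpha_3>0$ satisfy*

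$$0\le L(s)\le\alpha_2c_\pi(s)\qquad\text{for all }s\in\mathcal S \tag{2}$$

*and*

$$\mathbb E_{s\sim\mu_N}\Big(\mathbb E_{s'\sim p_\pi(\cdot|s)}L(s')\mathbf 1_\Delta(s')-L(s)\mathbf 1_\Delta(s)\Big)<-\alpha_3\,\mathbb E_{s\sim\mu_N}\,c_\pi(s)\mathbf 1_\Delta(s). \tag{3}$$

*Then:*

*i) $N$ is finite, and the system is UUB in the sense of Definition 1, with ultimate bound $\eta$ and $T=N+1$;*

*ii) for every $t\ge1$,*

$$\mathbb E\,c_\pi(s_t)\le\mathbb E\sup_{k\ge1}c_\pi(s_k)<\frac{\alpha_2b}{\alpha_3}+\eta .$$

**Proof.** With the convention $1/\infty=0$, the sampling distribution satisfies

$$\mu_N\le\mu_NP+\frac{\rho}{N}. \tag{4}$$

Indeed, for finite $N$ the right side equals $\mu_N+p_{N+1}/N$, and for $N=\infty$ both sides equal $q_\pi$.

Put $V=L\mathbf 1_\Delta$ and $f=c_\pi\mathbf 1_\Delta$. Since (3) is strict, its right side is not $-\infty$. Hence $\mu_N(V)\le\alpha_2\mu_N(f)<\infty$, and the left side of (3) equals $\mu_N(PV)-\mu_N(V)$. Applying in turn (3), then (4) integrated against $V$, then $V\le\alpha_2b$ on $\Gamma$, we get

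$$0\le\alpha_3\,\mu_N(f)<\mu_N(V)-\mu_N(PV)\le\frac{\rho(V)}{N}\le\frac{\alpha_2b}{N}. \tag{5}$$

The last term is therefore positive, so $N<\infty$. By the definition of $N$, almost surely $c_\pi(s_t)<\eta$ for all $t>N$. This is i).

Since $c_\pi\le\eta+f$, and $f(s_k)=0$ almost surely for $k>N$, (5) also gives

$$\mathbb E\sup_{k\ge1}c_\pi(s_k)\le\eta+\sum_{k=1}^N\mathbb E f(s_k)=\eta+N\mu_N(f)<\eta+\frac{\alpha_2b}{\alpha_3}.$$

This is ii). $\square$

The hypotheses of [3, Theorem 1] imply those above, and its two conclusions are contained in i) and ii). In particular, the safety requirement (1) holds whenever $\alpha_2b/\alpha_3+\eta\le d$.

The saving comes from comparing densities before $L$ enters. When $N=\infty$, the sampling distribution is stationary, so the mean drift is exactly zero and no limit of drifts has to be computed. This removes the dominated convergence argument, the majorant that it required, and the estimates involving $\alpha_1$. The remaining inequality (5) gives both conclusions.

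**Remark 1.** Assumption 1 can be weakened to the existence of $\mu_\infty$ as an almost-everywhere limit, which is needed anyway to state (3) when $N=\infty$. Since $\mu_kP\le\frac{k+1}{k}\mu_{k+1}$, Fatou's lemma gives $\mu_\infty P\le\mu_\infty$ almost everywhere. The two sides have the same integral, which is at most one by Fatou's lemma. They therefore agree almost everywhere. Thus (4) still holds, and the rest of the proof is unchanged.

## 4 Further Discussion

This section is not needed for the proof of Theorem 1. It explains why the theorem has an almost-sure conclusion and a strict hypothesis.

Both examples below use the same data. Let $\mathcal S=I_0\cup I_1\cup I_2$, where $I_j=[2j,2j+1]$, and let $u_j$ be the uniform density on $I_j$. Actions lie in $[0,1]$ and have no effect. Set

$$c=L=j\ \text{ on }I_j,\qquad b=\tfrac32,\qquad \eta=\alpha_3=\tfrac12,\qquad \alpha_2=1,\qquad \rho=\tfrac12(u_0+u_1).$$

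Then $\Gamma=I_0\cup I_1$ and $\Delta=I_1\cup I_2$. The functions $c$ and $\rho$ are continuous on $\mathcal S$, the function $c$ is integrable, and $L\ge c_\pi$. So the additional hypotheses of [3] on these functions are met.

In both examples $u_0$ is stationary, and every step redraws the state from $u_0$ with probability at least $1/2$. Both chains are therefore ergodic with $q_\pi=u_0$.

### 4.1 Individual Starting States

**Example 1.** Let the next state have density $\frac12(u_0+u_2)$ when $s\in\{0\}\cup I_2$, and density $u_0$ otherwise. Then $p_t=u_0$ for $t\ge2$, so $N=1$. Condition (3) reads $-\frac12<-\frac14$ and holds.

Now start from $s_1=0$, where $c_\pi(s_1)=0$. For every $t\ge2$, the probability that $c_\pi(s_t)=2$ is $2^{1-t}>0$. Hence no deterministic $T$ works for this starting state.

The hypotheses of [3] thus cannot give UUB from every starting state. With continuity, the exceptional states disappear, and one obtains the statement as worded in [3, Definition 2].

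**Corollary 1.** *In addition to the hypotheses of Theorem 1, suppose that $c_\pi$ is continuous, that $Ph$ is continuous for every bounded continuous $h$, and that every nonempty relatively open subset of $\mathcal S$ has positive Lebesgue measure. Then, from every starting state with $c_\pi(s_1)<b$, almost surely $c_\pi(s_t)\le\eta$ for all $t>N$.*

**Proof.** Let $h=\min\{1,\max\{c_\pi-\eta,0\}\}$ and $t>N$. The function $P^{t-1}h$ is continuous and non-negative, and $\rho(P^{t-1}h)=p_t(h)=0$. If it were positive at a point of the open set $\{c_\pi<b\}$, it would be positive on a subset of $\Gamma$ of positive measure, which is impossible. It therefore vanishes on $\{c_\pi<b\}$. Hence $c_\pi(s_t)\le\eta$ almost surely from each such starting state, and the claim follows by intersecting over $t>N$. $\square$

### 4.2 Strictness of the Decrease Condition

**Example 2.** Let the next state have density $\frac12(u_0+u_1)$ when $s\in I_1$, and density $u_0$ otherwise. Then $c_\pi(s_t)=1>\eta$ with probability $2^{-t}$ for every $t\ge1$. So $N=\infty$, and conclusion i) fails. However, $\mu_\infty=u_0$, and both sides of (3) are zero. The sign $<$ in (3) therefore cannot be replaced by $\le$.

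## 5 Conclusion

The data-based UUB theorem of [3] follows from the balance inequality (4), integrated once against the Lyapunov function restricted to the edge set. The argument keeps the original constants and the almost-sure meaning of UUB, uses fewer hypotheses, and also bounds the expected maximum of the constraint. Like the original theorem, it assumes that the decrease condition holds exactly. The effect of estimating that condition from finitely many samples is not addressed here.
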